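\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\MACC}{\mathrm{MACC}}
\newcommand{\GAIN}{\mathrm{GAIN}}

\title{Fair Allocation of Improvements:\\ Short Proofs from Explicit Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Reconstruct and Divide project, homeowners exchange old apartments for new ones and compare their improvements. Klein Elmalem, Gonen and Segal-Halevi characterized the assignments that payments can make envy-free. More strongly, they showed that the least attainable maximum envy of a given assignment is a maximum average cycle cost, and that optimal payments can be found in strongly polynomial time.

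We prove these statements together by one short argument. It starts from Karp's expression for the cycle mean and verifies a payment vector and a cycle that certify each other. The ingredients are classical, but no theorem about paths, cycles or duality is invoked.

We also give a short proof that their Minimum Disproportionality mechanism has no safe manipulation when the characteristics of the new apartments are unknown. One argument covers both additive and multiplicative characteristics. In the multiplicative case, the new base prices must either be unknown too or satisfy a no-downsizing condition. An example shows that the statement fails for arbitrary known base prices.
\end{abstract}

\section{Introduction}
When an old building is replaced, its owners must agree on who gets which new apartment and who compensates whom. They did not start as equals, so each of them judges the outcome by how much she gained relative to her neighbors. Klein Elmalem, Gonen and Segal-Halevi \cite{KGS} modeled this process, called \emph{Reconstruct and Divide}, and observed that money cannot always remove the resulting envy. The following is a numerical version of their example.

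\begin{example}\label{ex:intro}
Two owners receive identical new apartments. The first thinks that her old apartment was worth $6$ more than her neighbor's. The second thinks that his was worth $2$ more than hers. A transfer lowers one owner's envy exactly as much as it raises the other's, so someone's envy is always at least $4$. If the second owner pays $1$ to the first, both envies equal $4$.
\end{example}

The main theorem of \cite{KGS} says that cycles of this kind are the only obstacle to envy-freeness. Its quantitative form says that the worst cycle determines exactly how much envy must remain.

\subsection{Our Results}
Throughout, utilities are quasilinear and improvements are measured by differences, as in \cite{KGS}.

In Section~\ref{sec:envy} we prove the main theorem in its full form, for any given assignment. This comprises the characterization \cite[Theorem~3.1]{KGS}, the formula for the minimum envy, and the strongly polynomial algorithm \cite[Lemmas~3.6 and~3.7]{KGS}. The original proof establishes the characterization through longest paths, applies it to a second graph with shifted costs, and imports two algorithms, one for the cycle mean and one for all-pairs paths. We replace this chain, including the correctness proofs of the imported algorithms, by one recurrence and three inequalities.

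The saving concerns this full statement. The qualitative characterization alone already has a longest-path proof of a few lines, and we do not claim to shorten that proof in isolation. Here it is no longer needed as a separate step.

In Section~\ref{sec:prop} we rederive the Minimum Disproportionality mechanism, writing its payments in a convenient form.

In Section~\ref{sec:manip} we use this form to reprove the result with the longest proof in \cite{KGS}: the mechanism is risk-avoiding truthful when the new apartments' characteristics are unknown. The original proof reduces to a best case for the manipulator, expands the payments into double sums, and treats additive and multiplicative characteristics separately. Ours uses one identity and one construction, valid for all old apartments and both models. For multiplicative characteristics we need the new base prices to be unknown or to satisfy a no-downsizing condition. The original proof uses such a comparison of base prices tacitly, and Example~\ref{ex:down} shows that it cannot simply be dropped.

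\subsection{Related Work}
Envy-eliminating payments were obtained from longest paths by Aragones \cite{Ara} and by Halpern and Shah \cite{HS}, whose characterization is extended in \cite{KGS}. The min--max identity for the cycle mean is classical in max-plus algebra; see \cite{But}.

The closest work to Section~\ref{sec:envy} is that of Karp \cite{Karp}. The recurrence \eqref{eq:L} and the expression for $\lambda$ in \eqref{eq:def} are his, in the usual variant without a fixed source. Reading potentials from his table is also known \cite{HO,Zeh}, as is extracting an optimal cycle from an optimal walk of $n$ arcs \cite{CM}. Karp's proof starts from an optimal cycle, shifts its mean to zero, and extends a shortest path around that cycle. What we contribute is the order of the argument: taking his expression as a definition makes those steps unnecessary, and yields his theorem as a by-product. This arrangement may be familiar to specialists in cycle means.

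The payments in Section~\ref{sec:prop} are those of Knaster's procedure \cite{Ste}, with fair shares adjusted for the old apartments. Manipulation of that procedure by risk-averse agents is studied in \cite{FM,BDDF}. Risk-avoiding truthfulness comes from Bu, Song and Tao \cite{BST} and Hartman, Segal-Halevi and Tao \cite{HST}. In Section~\ref{sec:manip} we keep an idea of \cite{KGS}: one new apartment attracts the manipulator, and all other agents report alike. Table~\ref{tab} compares the proofs.

\begin{table}[ht]
\centering
\begin{tabularx}{\textwidth}{lXX}
\toprule
\textbf{Result} & \textbf{Proof in \cite{KGS}} & \textbf{Proof here}\\
\midrule
Minimum envy & Longest paths, a shifted graph, Karp's theorem, Floyd--Warshall & One recurrence and three inequalities\\
\addlinespace
No safe manipulation & Best-case reduction, expansion of payments, a calculation for each model & One identity and one construction\\
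\bottomrule
\end{tabularx}
\caption{Ingredients of the original proofs and of the present ones.}\label{tab}
\end{table}

\section{Preliminaries}
\paragraph{Agents and valuations.}
Let $N=\{1,\dots,n\}$ be the agents, where $n\ge2$. Let $O=\{o_1,\dots,o_n\}$ be the old apartments, with $o_i$ owned by $i$, and let $M=\{a_1,\dots,a_n\}$ be the new ones. Agent $i$ values apartment $x$ at $v_i(x)$. For a function $f$ on apartments and a set $X$ of apartments, we write $f(X):=\sum_{x\in X}f(x)$.

\paragraph{Assignments and payments.}
An \emph{assignment} $A$ gives each agent $i$ a distinct apartment $A_i\in M$. Its \emph{welfare} is $W(A):=\sum_i v_i(A_i)$. Under a payment vector $\p\in\mathbb R^n$, agent $i$ receives $p_i$ and has utility $v_i(A_i)+p_i$. The vector is \emph{balanced} if its entries sum to zero. In the eyes of $i$, the \emph{improvement} of $j$ is $d_{ij}+p_j$, where
\[
d_{ij}:=v_i(A_j)-v_i(o_j).
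\]

\section{Minimizing Envy}\label{sec:envy}
\subsection{The Envy Graph}
Fix an assignment $A$. The \emph{difference graph} $G_{A,O}$ has vertex set $N$ and, for all $i\ne j$, an arc $(i,j)$ of cost $c(i,j):=d_{ij}-d_{ii}$. With payments $\p$, the envy of $i$ toward $j$ is $c(i,j)+p_j-p_i$, so the largest envy is
\[
E(\p):=\max_{i\ne j}\bigl(c(i,j)+p_j-p_i\bigr).
\]
The assignment is \emph{EF-able} if $E(\p)\le0$ for some $\p$. Subtracting the average payment from every entry balances $\p$ without changing $E(\p)$.

A \emph{walk} may repeat vertices and arcs, whereas a \emph{cycle} is simple. The cost of either is the sum of its arc costs. The \emph{maximum average cycle cost} is $\MACC:=\max_C c(C)/|C|$, taken over the directed cycles of $G_{A,O}$.

\subsection{The main theorem}
\begin{theorem}[\cite{KGS}]\label{thm:main}
For every assignment $A$,
\[
\min_{\p}E(\p)=\MACC,
\]
and a balanced minimizer can be computed in strongly polynomial time, using $O(n^3)$ operations. Moreover, the following are equivalent:
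\begin{enumerate}
\item[(a)] $A$ is EF-able;
\item[(b)] $\sum_i d_{ii}\ge\sum_i d_{i,\pi(i)}$ for every permutation $\pi$ of $N$;
\item[(c)] no cycle of $G_{A,O}$ has positive cost.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L_k(i)$ be the largest cost of a walk that starts at $i$ and has exactly $k$ arcs, so that
\begin{equation}\label{eq:L}
L_0(i)=0,\qquad L_{k+1}(i)=\max_{j\ne i}\bigl(c(i,j)+L_k(j)\bigr).
\end{equation}
Define
\begin{equation}\label{eq:def}
\lambda:=\max_{i}\min_{0\le k<n}\frac{L_n(i)-L_k(i)}{n-k},
\qquad
p_i:=\max_{0\le k<n}\bigl(L_k(i)-k\lambda\bigr).
\end{equation}

\emph{$E(\p)\le\lambda$.}
By the definition of $\lambda$, each $i$ has some $k<n$ with $L_n(i)-n\lambda\le L_k(i)-k\lambda$. So allowing $k=n$ in the definition of $p_i$ does not change it. Given $i\ne j$, choose $k<n$ attaining $p_j$. Then
\[
c(i,j)+p_j\le L_{k+1}(i)-k\lambda\le p_i+\lambda.
\]

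\emph{$\lambda\le\MACC$.}
Take $i$ attaining $\lambda$, and a walk from $i$ with $n$ arcs and cost $L_n(i)$. It repeats a vertex, so some segment of it is a cycle $C$. Cutting $C$ out leaves a walk from $i$ with $k=n-|C|$ arcs. Hence
\[
c(C)\ge L_n(i)-L_k(i)\ge|C|\,\lambda.
\]

\emph{$\MACC\le E(\q)$ for every $\q$.}
Payments cancel around any cycle $C$, so
\[
c(C)=\sum_{(i,j)\in C}\bigl(c(i,j)+q_j-q_i\bigr)\le|C|\,E(\q).
\]

Together, these show that $\p$ is a minimizer and $E(\p)=\lambda=\MACC$. Evaluating \eqref{eq:L} and \eqref{eq:def} and balancing $\p$ takes $O(n^3)$ operations. For rational inputs all numbers have polynomial length, since each $L_k(i)$ is a sum of at most $n$ arc costs.

Finally, (a) and (c) both say that $\MACC\le0$. Conditions (b) and (c) are equivalent because $\sum_i(d_{i,\pi(i)}-d_{ii})$ is the total cost of the nontrivial cycles of $\pi$, and every cycle is the only nontrivial cycle of some permutation.
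\end{proof}

In Example~\ref{ex:intro} we have $L_1=(6,2)$ and $L_2=(8,8)$. Thus $\lambda=4$ and $\p=(2,0)$, which becomes $(1,-1)$ after balancing.

\begin{remark}
The quantity $ENVY_i$ of \cite{KGS} also compares agent $i$ with herself. With that convention the largest envy is $\max\{0,E(\p)\}$, and the same payments minimize it. The minimum is $\max\{0,\MACC\}$, which is the maximum average cycle cost when loops of cost zero are counted as cycles.
\end{remark}

\section{Minimizing Disproportionality}\label{sec:prop}
For a function $f$ on apartments, put
\[
b_i(f):=f(o_i)+\frac{f(M)-f(O)}{n}.
\]
This expression is linear in $f$. The number $b_i(v_i)$ is the utility at which agent $i$ obtains exactly $1/n$ of the total improvement, as she values it. Under balanced payments, her \emph{disproportionality} is the shortfall
\[
DP_i(A,\p):=b_i(v_i)-v_i(A_i)-p_i.
\]
Let $B:=\sum_i b_i(v_i)$. The \emph{Minimum Disproportionality mechanism} of \cite{KGS} selects an assignment $A$ of maximum welfare, which is a maximum-weight perfect matching, and pays
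\begin{equation}\label{eq:pay}
p_i=b_i(v_i)-v_i(A_i)+\frac{W(A)-B}{n}.
\end{equation}

\begin{proposition}[\cite{KGS}]
The mechanism minimizes $\max_i DP_i(A,\p)$ over all assignments and balanced payment vectors.
\end{proposition}
\begin{proof}
The shortfalls sum to $B-W(A)$, and $B$ does not depend on $A$. The chosen assignment minimizes this sum. The payments \eqref{eq:pay} are balanced and make all shortfalls equal.
\end{proof}

\section{Strategic Manipulations}\label{sec:manip}
\subsection{Valuations based on Characteristics}
Each apartment $x$ has a subset $T(x)$ of a finite set $T$ of characteristics. An agent reports a score $s_t$ for each $t\in T$. This determines her valuation $v(x)=\phi(x)\,F_s(T(x))$ in one of two ways.

\paragraph{(1) Additive characteristics.}
Here $F_s(S)=\sum_{t\in S}s_t$ and $\phi\equiv1$. Scores are nonnegative; allowing all real scores does not affect the proof.

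\paragraph{(2) Multiplicative characteristics.}
Here $F_s(S)=\prod_{t\in S}s_t$, scores are positive, and $\phi(x)>0$ is the \emph{base price} of $x$.

\medskip
A \emph{manipulation} is a report of scores other than the true ones. The agent knows the old apartments, but neither the other reports nor the characteristics of the new apartments. A manipulation is \emph{safe} if, for all values of the unknown data, her true utility is at least what a truthful report would give. It is \emph{profitable} if her utility is sometimes strictly higher. A mechanism is \emph{risk-avoiding truthful} if no manipulation has both properties.

We say that there is \emph{no downsizing} if for each agent $i$ some $a\in M$ satisfies
\begin{equation}\label{eq:size}
\phi(a)\ge\phi(o_i)
\quad\text{and}\quad
\phi(M\setminus\{a\})\ge\phi(O\setminus\{o_i\}).
\end{equation}
This always holds in the additive model. It also holds whenever the old apartments can be matched to new ones of at least the same base price.

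\subsection{No manipulation is safe}
By symmetry, let the manipulator be agent $1$. Let $v$ be her true valuation, $v'$ her reported one, and $\delta:=v'-v$. Fix the other reports, and let $A$ and $A'$ be the assignments selected under $v$ and $v'$. Below, $W$ and $B$ are computed from $v$ and the other reports. Let $\GAIN$ be the change in her true utility caused by the manipulation.

\begin{lemma}\label{lem:gain}
$n\cdot\GAIN=(n-1)\bigl(b_1(\delta)-\delta(A'_1)\bigr)-\bigl(W(A)-W(A')\bigr)$.
\end{lemma}
\begin{proof}
By \eqref{eq:pay}, a truthful report gives her utility $b_1(v)+(W(A)-B)/n$. The manipulation gives her
\[
b_1(v)+b_1(\delta)-\delta(A'_1)+\frac{W(A')+\delta(A'_1)-B-b_1(\delta)}{n}.
\]
Subtract the former from the latter.
\end{proof}

So it suffices to find a situation in which the manipulation lowers welfare and wins an apartment whose value was overstated by at least $b_1(\delta)$.

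\begin{theorem}[cf.\ {\cite[Section~5.2]{KGS}}]\label{thm:rat}
Let the characteristics be additive or multiplicative, and let those of all new apartments be unknown. In the multiplicative case, suppose that there is no downsizing or that the new base prices are also unknown. Then, under any tie-breaking rule, the Minimum Disproportionality mechanism has no safe manipulation. In particular, it is risk-avoiding truthful.
\end{theorem}

\begin{proof}
If the new base prices are unknown, take them equal to the old ones. In every case we can then number $M$ so that \eqref{eq:size} holds for $i=1$ and $a=a_1$.

\emph{The new apartments.}
Let $s\ne s'$ be the true and reported scores, and let $g:=F_{s'}-F_s$. Choose $S_+,S_-\subseteq T$ maximizing and minimizing $g$, respectively. In the additive model, take them to be the sets of overstated and understated characteristics. Since $g(\emptyset)=0$ and $g$ is nonzero on some singleton, $g(S_+)\ge0\ge g(S_-)$, and at least one inequality is strict.

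Give $a_1$ the characteristics $S_+$, and give every other new apartment $S_-$. As $\delta(x)=\phi(x)g(T(x))$, apartment $a_1$ is the unique maximizer of $\delta$ on $M$. By \eqref{eq:size}, we also have $\delta(o_1)\le\delta(a_1)$ and $\sum_{j\ge2}\delta(a_j)\le\sum_{j\ge2}\delta(o_j)$. Therefore
\begin{equation}\label{eq:first}
b_1(\delta)-\delta(a_1)
=\frac{n-1}{n}\bigl(\delta(o_1)-\delta(a_1)\bigr)
+\frac1n\sum_{j\ge2}\bigl(\delta(a_j)-\delta(o_j)\bigr)\le0.
\end{equation}

\emph{The other reports.}
Pick $t$ lying in exactly one of $S_+$ and $S_-$. Obtain a valuation $w$ from $v$ by raising $s_t$ slightly if $t\in S_+$, and lowering it slightly if $t\in S_-$. A small change is admissible, since a lowered score is positive in both models. Either way,
\begin{equation}\label{eq:second}
(v-w)(a_1)<(v-w)(a_2).
\end{equation}
Make the change so small that $v'-w$, like $\delta=v'-v$, is uniquely maximized on $M$ at $a_1$. Let all other agents report $w$.

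If agent $1$ reports $u$ and receives $a$, the reported welfare is $w(M)+(u-w)(a)$. Taking $u=v'$ shows that $A'_1=a_1$. Taking $u=v$ and using \eqref{eq:second} shows that $W(A')<W(A)$. Now \eqref{eq:first} and Lemma~\ref{lem:gain} give $\GAIN<0$.
\end{proof}

The statement in \cite{KGS} does not mention base prices. Its proof, however, argues from characteristics alone that $a_1$ is worth at least $o_1$, and that the other, identical, new apartments are worth at least the average of the other old ones. That step tacitly uses the comparison \eqref{eq:size}. For arbitrary known base prices the conclusion is false.

\begin{example}\label{ex:down}
Take two agents and one multiplicative characteristic, present in $o_1$ and absent from $o_2$. Both old apartments have base price $10$, and both new ones are known to have base price $1$. Agent $1$ has score $1$ and reports $2$. Then $\delta(o_1)=10$, $\delta(o_2)=0$ and $0\le\delta\le1$ on $M$, so $b_1(\delta)\ge5$. Since $A'$ maximizes the reported welfare,
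\[
W(A)-W(A')\le\delta(A'_1)-\delta(A_1)\le1.
\]
By Lemma~\ref{lem:gain}, $2\cdot\GAIN\ge(5-1)-1>0$, whatever the new characteristics and the other report are.
\end{example}

\section{Conclusions and Future Work}
Both simplifications come from writing the payments down first. Formula \eqref{eq:def} gives the characterization, the minimum envy and the algorithm at once. Formula \eqref{eq:pay} splits a manipulator's gain into two terms whose signs can be controlled separately.

Theorem~\ref{thm:main} concerns a given assignment, and we have not addressed the question in \cite{KGS} of minimizing envy over all assignments in polynomial time. It would also be useful to know exactly which base prices rule out safe manipulations in the multiplicative model.

\begin{thebibliography}{99}
\bibitem{Ara} E.~Aragones. A derivation of the money Rawlsian solution. \emph{Social Choice and Welfare} 12:267--276, 1995.

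\bibitem{BDDF} F.~Briata, A.~Dall'Aglio, M.~Dall'Aglio and V.~Fragnelli. The Shapley value in the Knaster gain game. arXiv:1602.08068.

\bibitem{BST} X.~Bu, J.~Song and B.~Tao. On existence of truthful fair cake cutting mechanisms. arXiv:2104.07387.

\bibitem{But} P.~Butkovi\v{c}. \emph{Max-linear Systems: Theory and Algorithms}. Springer, 2010.

\bibitem{CM} M.~Chaturvedi and R.~M.~McConnell. A note on finding minimum mean cycle. \emph{Information Processing Letters} 127:21--22, 2017.

\bibitem{FM} V.~Fragnelli and M.~E.~Marina. Strategic manipulations and collusions in Knaster procedure. \emph{AUCO Czech Economic Review} 3, 2009.

\bibitem{HS} D.~Halpern and N.~Shah. Fair division with subsidy. In \emph{Proceedings of SAGT}, pages 374--389, 2019.

\bibitem{HST} E.~Hartman, E.~Segal-Halevi and B.~Tao. It's not all black and white: Degree of truthfulness for risk-avoiding agents. arXiv:2502.18805.

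\bibitem{HO} M.~Hartmann and J.~B.~Orlin. Finding minimum cost to time ratio cycles with small integral transit times. \emph{Networks} 23:567--574, 1993.

\bibitem{Karp} R.~M.~Karp. A characterization of the minimum cycle mean in a digraph. \emph{Discrete Mathematics} 23:309--311, 1978.

\bibitem{KGS} N.~Klein Elmalem, R.~Gonen and E.~Segal-Halevi. Fair allocation of improvements: When old endowments shape new assignments. arXiv:2504.16852, version of February 2026.

\bibitem{Ste} H.~Steinhaus. The problem of fair division. \emph{Econometrica} 16:101--104, 1948.

\bibitem{Zeh} N.~Zeh. Lecture notes for course 4113, Dalhousie University, Section 6.7.1.2, ``Finding the Cycle''.
\end{thebibliography}

\end{document}
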